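\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Reliability Function under Wasserstein Noise Ambiguity, to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malik, Kargin, Kostina and Hassibi showed that when the i.i.d.\ noise of an additive channel lies in a Wasserstein-2 ball around a Gaussian, the capacity $C$ is set by a Gaussian member of the ball. We show that this principle does not extend to the error exponent, and we determine what replaces it. For every Wasserstein ball of finite order and positive radius whose center has a finite moment of that order, we find the compound reliability function to within an additive constant, uniformly over all powers $B\ge2$ and rates $0<R<C$. For the scalar channel and order 2 it equals $\frac32(C-R)-\frac12\log(1+\min\{R,C-R\})+O(1)$, whereas the Gaussian members alone would allow an exponent that is exponential in $C-R$. This value is attained by lattices from number fields, and the single-letter expurgated bound misses it by an unbounded amount. For nondegenerate Gaussian channels, the exponent stays linear in $C-R$ even if the radius decays polynomially with the power. For the scalar channel with a Gaussian center, Gaussian noise is not the worst case at any rate between the critical rate and capacity, whatever the power and the positive radius.

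\emph{Keywords-} compound channel, distributionally robust coding, Wasserstein distance, error exponent, expurgated bound, number field lattices.
\end{abstract}

\section{Introduction}
\subsection{Literature context}

Communication links are designed from approximate noise models, and they must often meet error targets far smaller than the accuracy of those models. A designer therefore needs to know both how much rate and how much reliability survive a modeling error.

The compound channel \cite{bbt} formalizes both questions by requiring one code to work for a whole family of noise laws. Malik, Kargin, Kostina and Hassibi \cite{mkkh} took this family to be a Wasserstein-2 ($\W_2$) ball of radius $r$ around a Gaussian and proved that, for capacity, its worst member is Gaussian. With scalar nominal noise $\cN(0,\sigma_\circ^2)$ and power $B$, their result reads
\begin{equation}\label{eq:mkkh}
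C=\frac12\log\Big(1+\frac{B}{(\sigma_\circ+r)^2}\Big).
\end{equation}
Thus the ambiguity costs as much rate as raising the noise amplitude by $r$. They obtained a parallel result for compression, a direction continued in \cite{ssk}. We ask whether the ball still behaves like a slightly noisier Gaussian channel when the rate is backed off to gain reliability.

For known Gaussian noise, Shannon \cite{shannon} found the reliability function above a critical rate. The general tools are the random coding and expurgated bounds \cite{gallager,ck} and the sphere-packing and zero-rate bounds \cite{sgb}. Minimax random coding over classes of channels is studied in \cite{geraniotis}. Atar and Merhav \cite{am} obtain robust exponent bounds from the R\'enyi divergence to a reference channel, but that divergence is unbounded on a Wasserstein ball. Under a variance constraint, nearest-neighbor decoding attains the Gaussian capacity \cite{lapidoth}, with a dispersion that depends on the fourth moment of the noise \cite{std}. For binary inputs the worst noise is known to be non-Gaussian \cite{sv}. We know of no earlier determination of the reliability function over a Wasserstein ball or a moment class, even to leading order at high power.

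Several of our tools have precedents. Lattices from class field towers were used by Vehkalahti and Luzzi \cite{vl} to come within a constant of the capacity of fading channels. Algebraic codes were shown to beat the expurgated bound on symmetric channels with large alphabets in \cite{ktv}. Lower bounds on the error probability that count close pairs of codewords appear in \cite{litsyn,bm}. Power laws maximize R\'enyi entropy under a moment constraint \cite{lyz}, and the slope $p/k$ below corresponds to the critical order in that inequality.

\subsection{Contributions}

Theorem~\ref{th:main} determines the reliability function over a $\W_p$ ball, $1\le p<\infty$, to within a constant that does not depend on the rate or on the power $B\ge2$. It includes the low rates, where the classical upper and lower bounds generally differ. The answer takes three forms, according to whether the rank of the channel is below, equal to, or above $p$. Proposition~\ref{pr:ex} shows that, for the scalar $\W_2$ problem, the single-letter expurgated bound cannot give this accuracy.

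We then show that the Gaussian description is not restored by a polynomially small radius (Theorem~\ref{th:small}) or, in the scalar case, by working close to capacity (Theorem~\ref{th:strict}).

\textit{Notation.} Logarithms are natural and $t^+=\max\{t,0\}$. For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. The distance $\W_p(P,P')$ is the infimum of $(\E\|Z-Z'\|^p)^{1/p}$ over all couplings of $P$ and $P'$. A block $z$ has letters $z_1,\dots,z_n$, its restriction to an index set $S$ is $z_S$, and $q^n(z)=\prod_iq(z_i)$. Lebesgue measure is $\vol$ and Shannon entropy is $\mathsf H$.

\section{Main results}

We use the channel model of \cite{mkkh}. The output is $Y_i=HX_i+Z_i\in\R^d$, where $H$ is a known matrix of rank $k\ge1$. The noise is independent of the input and i.i.d.\ with an unknown law in
\[
\cS=\{P:\W_p(P,P_\circ)\le r\}.
\]
A code has at least $e^{nR}$ equiprobable messages and satisfies $\frac1n\sum_i\E\|X_i\|^2\le B$. Let $\epsilon_n$ be the infimum over codes of the supremum over $\cS$ of the average error probability. The reliability function is
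\[
E(R,B)=\limsup_{n\to\infty}-\frac1n\log\epsilon_n .
\]
With $C$ the compound capacity at power $B$, put
\[
\Delta=C-R,\qquad L=1+\min\{R,\Delta\}.
\]

\subsection{Fixed Radius}

\begin{theorem}[Reliability over a $\W_p$ ball]\label{th:main}
Let $1\le p<\infty$ and $r>0$, and let $P_\circ$ have a finite $p$-th moment. There is a constant $K=K(p,H,P_\circ,r)$ such that $|E(R,B)-\Phi|\le K$ for all $B\ge2$ and $0<R<C$, where
\begin{equation}\label{eq:phi}
\Phi=\begin{cases}
\dfrac{p+k}{2k}\Delta-\dfrac12\log L,&k<p,\\[2mm]
\Delta-\dfrac12\log(1+\Delta)-\dfrac12\log L,&k=p,\\[2mm]
\dfrac pk\,(\Delta-\log L),&k>p.
\end{cases}
\end{equation}
The upper bound already holds for a single law in $\cS$, which depends on $(R,B)$ and may be revealed to the encoder and the decoder.
\end{theorem}
\begin{IEEEproof}
The upper bound uses outliers spread over many scales. The lower bound uses random codes in some regimes and randomly distorted number field lattices in the others. See Section~\ref{sec:proof}.
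\end{IEEEproof}

We do not optimize $K$, so the theorem is informative when $\Delta$ is large. The lattices are constructed along an infinite sequence of blocklengths, which is what the usual $\limsup$ in the definition of $E$ requires.

The slopes in \eqref{eq:phi} have a simple explanation. At rate $R$, neighboring codewords are about $s=e^{\Delta/k}$ apart per letter, and the ball permits outliers of size $s$ with probability about $s^{-p}$. An error occurs if outliers hit every letter, at a cost of $s^{-p}$ per letter. It also occurs if they hit half of the letters and land within unit distance of a competing codeword, at a cost of $s^{-(p+k)/2}$ per letter. The cheaper event sets the slope. The logarithmic terms account for the choice of a different scale in each letter.

In the scalar setting of \eqref{eq:mkkh}, the theorem gives
\begin{equation}\label{eq:scalar}
E(R,B)=\tfrac32(C-R)-\tfrac12\log\big(1+\min\{R,C-R\}\big)+O(1).
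\end{equation}
For comparison, suppose that only the Gaussian members of $\cS$ could occur. A greedy packing has minimum distance at least $c\sqrt n\,e^{\Delta/k}$ for some $c>0$. These Gaussians have bounded means and covariances, so the Chernoff bound gives an exponent of at least $c'e^{2\Delta/k}-O(1)$. At half of the capacity this is of order $\sqrt B$, while \eqref{eq:scalar} is $\frac38\log B-\frac12\log\log B+O(1)$.

The classical low-rate bound does not reach \eqref{eq:scalar}. Let $\beta_P(u)$ be the Bhattacharyya coefficient between $P$ and its shift by $u$. The single-letter expurgated exponent for known noise $P$, in its constant-composition form \cite{ck}, is
\[
E_{\rm ex}(P)=\sup_{P_X:\,\E X^2\le B}\ \sup_{\rho\ge1}\ \inf_{X,X'\sim P_X}\Big\{-\E\log\beta_P(X-X')+\rho\big(I(X;X')-R\big)\Big\},
\]
where the infimum is over couplings.

\begin{proposition}[Expurgation is not tight]\label{pr:ex}
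In Theorem~\ref{th:main}, let $d=1$, $H=1$ and $p=2$. There is $K=K(P_\circ,r)$ such that, whenever $L\ge K$, some $P\in\cS$ has $E_{\rm ex}(P)\le\frac32\Delta-\log L+K$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ex}.
\end{IEEEproof}

On that channel, a code that does not know the noise law therefore beats the expurgated exponent by at least $\frac12\log L-O(1)$.

\subsection{Vanishing Radius}

A fixed radius affects only the constant in Theorem~\ref{th:main}. If the radius shrinks polynomially with the power, it changes the slope, but the exponent remains linear in $\Delta$.

\begin{theorem}[Polynomially small $\W_2$ ball]\label{th:small}
Let $H$ be invertible, let $P_\circ=\cN(0,\Sigma_\circ)$ with $\Sigma_\circ\succ0$, and fix $\gamma>0$. For the $\W_2$ ball of radius $r=B^{-\gamma/2}$, all $B\ge2$ and all $0<R<C$,
\[
\Big|E(R,B)-\min\Big\{\frac{2(1+\gamma)}{d},\ \frac12+\frac{1+\gamma}{d}\Big\}\,\Delta\Big|\le K(\gamma,H,\Sigma_\circ).
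\]
\end{theorem}
\begin{IEEEproof}
Up to amplitude $\sqrt B$, this ball behaves like a ball of order $2(1+\gamma)$. See Appendix~\ref{app:small}.
\end{IEEEproof}

\subsection{Rates Close to Capacity}

An additive constant could hide a range of parameters in which Gaussian noise is exactly the worst case. We rule this out near capacity in the scalar case. Put $A=\sqrt B/(\sigma_\circ+r)$, let $\vartheta\in(0,\pi/2)$ satisfy $\sin\vartheta=e^{-R}$, and let $g>0$ solve $g^2=1+Ag\cos\vartheta$. Shannon \cite{shannon} proved that there is a critical rate $R_{\rm cr}<C$ such that, for $R_{\rm cr}\le R<C$, the reliability function for the noise $\cN(0,(\sigma_\circ+r)^2)$ equals
\begin{equation}\label{eq:sp}
E_{\rm sp}=\tfrac12A^2-\tfrac12Ag\cos\vartheta-\log(g\sin\vartheta).
\end{equation}

\begin{theorem}[The worst noise is not Gaussian]\label{th:strict}
Let $d=1$, $H=1$, $p=2$ and $P_\circ=\cN(0,\sigma_\circ^2)$. For all $r>0$, $B>0$ and $0<R<C$, some $P\in\cS$ has a reliability function strictly below $E_{\rm sp}$ at rate $R$. In particular, for $R_{\rm cr}\le R<C$ this $P$ is strictly worse than every Gaussian in $\cS$.
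\end{theorem}
\begin{IEEEproof}
A small sinusoidal deformation of the worst Gaussian stays in the ball and lowers the sphere-packing bound. See Appendix~\ref{app:strict}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Useful Results}

Put $m=\frac12\log B$. In this section and in Appendices~\ref{app:ex} and~\ref{app:small} we redefine
\[
\Delta=(km-R)^+,
\]
and define $L$ and $\Phi$ accordingly. We prove $|E-\Phi|\le K$ for every $R>0$, and then check that $|C-km|\le K$. This suffices because $\Phi$ is Lipschitz in $\Delta$.

The symbols $c$ and $K$ denote positive constants that may change from line to line and never depend on $R$, $B$ or $n$. We write $a\gtrsim b$ if $a\ge c^nb$ for all large $n$, with $R$ and $B$ fixed. This relation absorbs every factor that is subexponential in $n$, even one that depends on $B$.

We identify the range of $H$ isometrically with $\R^k$. Call $q:\R^k\to[0,\infty)$ \emph{admissible} if $\int(1+\|z\|^p)q(z)\,dz\le K$.

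\begin{lemma}[Contamination]\label{lem:cont}
If $q$ is admissible, then some $P\in\cS$ dominates the measure $c\,q(z)\,dz$ on the range of $H$.
\end{lemma}
\begin{IEEEproof}
Take $P=(1-c\int q)P_\circ+c\,q\,dz$. Then $\W_p^p(P,P_\circ)\le c\iint\|z-z'\|^pq(z)\,dz\,P_\circ(dz')\le r^p$ for small $c$.
\end{IEEEproof}

For an integer $\lambda\ge0$ and a real $\delta\ge\lambda$, define
\begin{equation}\label{eq:q}
q_{\delta,\lambda}(z)=\frac{\mathbf 1\{|z|\le2e^{\delta+\lambda}\}}{(1+\lambda)\max\{e^{\delta-\lambda},|z|\}^{p+k}},
\qquad
q_*(z)=e^{-(p+k)m-\|z\|^2/B}.
\end{equation}
Let $\mathcal J$ be the set of $j\in\{-\lambda,\dots,\lambda\}^n$ with $\sum_ij_i=0$. For even $n$, the Cauchy--Schwarz inequality shows that $0$ is the most frequent value of this sum, so
\begin{equation}\label{eq:J}
|\mathcal J|\ge(2\lambda+1)^n/(2\lambda n+1).
\end{equation}

\begin{lemma}[Multiscale noise]\label{lem:multi}
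The functions $q_{\delta,\lambda}$ and $q_*$ are admissible. For even $n$ there is a set $T\subset\{z\in\R^{kn}:|z|\le e^{\delta+\lambda}\}$ with
\[
\vol T\gtrsim(1+\lambda)^ne^{k\delta n},\qquad q_{\delta,\lambda}^n\ge(1+\lambda)^{-n}e^{-(p+k)\delta n}\ \text{ on }T.
\]
\end{lemma}
\begin{IEEEproof}
We have $1+\|z\|^p\le K\max\{e^{\delta-\lambda},|z|\}^p$, and the integral of $\max\{e^{\delta-\lambda},|z|\}^{-k}$ over the support is $2^k(1+k(2\lambda+\log2))$. For $q_*$, substitute $z=e^mz'$. Let $T$ be the disjoint union over $j\in\mathcal J$ of the sets $\{z:e^{\delta+j_i-1}<|z_i|\le e^{\delta+j_i}\ \forall i\}$. Each has volume $c^ne^{k\delta n}$ and satisfies the density bound. Now use \eqref{eq:J}.
\end{IEEEproof}

We also use the following two facts.

\emph{(V)} Let $1\le n'\le n$ and $0\le s\le m$. A Euclidean ball of radius $O(\sqrt{nB})$ in $\R^{kn'}$ has volume at most $K^ne^{kmn'}$, and it meets at most $K^ne^{k(m-s)n'}$ cubes of a grid of side $e^s$. The first claim follows from the volume formula and $(n/n')^{n'}\le e^n$. The second follows by enlarging the radius by the diameter of a cube.

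\emph{(N)} There are totally real number fields of arbitrarily large degree $n$ with discriminant at most $1059^n$ \cite{martinet}. The $n$ real embeddings map the ring of integers to a lattice $\Lambda\subset\R^n$ of covolume at most $1059^{n/2}$. Every nonzero $v\in\Lambda$ has $\prod_i|v_i|\ge1$, because $\prod_iv_i$ is the norm of a nonzero algebraic integer.

\subsection{Proof of Theorem~\ref{th:main}: upper bound}

In each step we choose an admissible $q$, depending only on $(R,B)$, and let the noise have the law given by Lemma~\ref{lem:cont}. Consider any code, with average error probability $\epsilon$. By appending at most three unused letters we may assume that $4$ divides $n$.

By Markov's inequality, at least a quarter of the messages have energy at most $2nB$ and error probability at most $4\epsilon$. Call this set $\cC_0$. For large $n$ it has at least $\max\{2,e^{n(R-1)}\}$ elements. We denote a message by its noiseless output $x\in\R^{kn}$, treating different messages as distinct even if their outputs agree. Then $\|x\|^2\le KnB$ on $\cC_0$. If $D_x$ is the part of the decoding set of $x$ that lies in $\R^{kn}$, then
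\[
\epsilon\gtrsim\pi_x:=\int_{\R^{kn}\setminus D_x}q^n(y-x)\,dy,\qquad x\in\cC_0.
\]
Decoding sets are disjoint, so for distinct $x,x'\in\cC_0$,
\begin{equation}\label{eq:two}
\epsilon\gtrsim\int\min\{q^n(y-x),q^n(y-x')\}\,dy.
\end{equation}

Let $\nu=\lfloor\Delta/(10k)\rfloor$ if $k=p$, and $\nu=0$ otherwise. Put $q_0=q_{\nu,\nu}$ and $h=e^{2\nu}\le e^m$. Lemma~\ref{lem:multi}, applied to $n/2$ letters, gives a set $T_0\subset[-h,h]^{kn/2}$ and a number $\tau$ with $q_0^{n/2}\ge\tau$ on $T_0$. Since $(k-p)\nu=0$, they satisfy
\begin{equation}\label{eq:tau}
\tau\,(\vol T_0)^2\gtrsim(1+\nu)^{n/2}.
\end{equation}
For a set $S$ of $n/2$ letters, define
\[
\mathcal R(x,x',S)=\{y:\ y_S-x'_S\in T_0,\ \ y_{S^c}-x_{S^c}\in T_0\}.
\]
These are outputs that follow $x'$ on half of the letters and $x$ on the other half.

\emph{Step 1: bounded $R$ or bounded $\Delta$.} Take $q=q_0+q_*$ and any distinct $x,x'\in\cC_0$. On the cube $|y-x|\le e^m$, both densities in \eqref{eq:two} are $\gtrsim e^{-(p+k)mn}$. On $\mathcal R(x,x',S)$, both are $\gtrsim\tau e^{-(p+k)mn/2}$. Hence, for every $R>0$,
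\begin{equation}\label{eq:zero}
E\le\min\Big\{pm,\ \frac{p+k}{2}m-\frac12\log(1+\nu)\Big\}+K.
\end{equation}
Let $K_0$ be a constant, to be fixed below. If $R\le K_0$, then \eqref{eq:zero} gives $E\le\Phi+K$. If $km\le K_0$, it gives $E\le K$. If $\Delta<K_0<km$, monotonicity of $E$ in $R$ reduces the claim to the case $\Delta=K_0$. We may therefore assume that $\min\{R,\Delta\}\ge K_0$, and we put
\[
\lambda=\lfloor\min\{R,\Delta\}/(10k)\rfloor,\qquad\text{so that } cL\le1+\lambda\le L.
\]
In the next two steps we first choose a large constant $K_1$, and then $K_0\ge2kK_1$. This ensures $\lambda\le\delta\le m-\lambda$ for the values of $\delta$ used there.

\emph{Step 2: $k>p$.} Take $\delta=(\Delta-\log(1+\lambda))/k+K_1$ and $q=q_{\delta,\lambda}$, with $T$ from Lemma~\ref{lem:multi}. All the sets $x+T$, $x\in\cC_0$, lie in one ball of radius $K\sqrt{nB}$. By (V), some $D_x$ meets this ball in volume at most $K^ne^{n\Delta}$. On the other hand, $\vol T\ge(ce^{kK_1})^ne^{n\Delta}$. For large $K_1$, at least half of $x+T$ therefore lies outside $D_x$. Thus $\epsilon\gtrsim e^{-p\delta n}$, which gives $E\le\Phi+K$.

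\emph{Step 3: $k\le p$.} Take $\delta=\Delta/k+K_1$, $q_1=q_{\delta,\lambda}$ and $q=q_0+q_1$. Note that $\lambda\le\delta/10$ and $h\le e^{\delta/5}\le e^{\delta-\lambda}$. By (V), for large $K_1$ some cube of side $e^{\delta+\lambda}$ contains a subset $\cC\subset\cC_0$ with
\begin{equation}\label{eq:size}
|\cC|\ge2(2e^\lambda)^{kn}.
\end{equation}

Suppose first that two distinct $x,x'\in\cC$ satisfy $|x_i-x_i'|\le2h$ on $n/2$ letters. In \eqref{eq:two}, restrict $y$ as follows. On those letters, require $|y_i-(x_i+x_i')/2|\le h$. On $n/4$ of the others require $|y_i-x_i|\le1$, and on the last $n/4$ require $|y_i-x_i'|\le1$. Bound each of the two densities by $q_1$ on the $n/4$ letters where $y$ follows the other codeword, and by $q_0$ elsewhere. This gives
\[
\epsilon\gtrsim(1+\delta)^{-n}h^{-pn/2}e^{-(p+k)(\delta+\lambda)n/4}\ge(1+\delta)^{-n}e^{-3(p+k)\delta n/8}\gtrsim e^{-n\Phi},
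\]
where the last step uses $\Phi\ge\frac12(p+k)\delta-\log(1+\delta)-K$.

Suppose now that there is no such pair. Then for each fixed $S$, the regions $\mathcal R(x,x',S)$ of different ordered pairs from $\cC$ are disjoint. Indeed, $y_S$ determines $x'$, and $y_{S^c}$ determines $x$.

For each ordered pair $x\ne x'$, put $u=x'-x$. Sort the letters by the value of $q_1(u_i)$ and assign them alternately to $S$ and $S^c$. The products of $q_1(u_i)$ over $S$ and over $S^c$ then differ by a factor of at most $e^{2\lambda(p+k)}$, which does not depend on $n$. Moreover $q_1(\pm u_i+v)\ge2^{-(p+k)}q_1(u_i)$ whenever $|v|\le h$. Hence on $\mathcal R(x,x',S)$ both $q^n(y-x)$ and $q^n(y-x')$ are $\gtrsim\tau\sqrt{q_1^n(u)}$. Each point of this region is an error for $x$ or for $x'$, and each $y$ lies in at most $2^n$ of the chosen regions. With \eqref{eq:tau},
\begin{equation}\label{eq:pairs}
|\cC|\,\epsilon\gtrsim\sum_{x\in\cC}\pi_x\gtrsim(1+\nu)^{n/2}\sum_{x\ne x'}\sqrt{q_1^n(x'-x)}.
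\end{equation}

It remains to show that every code has many close pairs. Let $\mu(u)$ be the number of $j\in\mathcal J$ with $|u_i|\le e^{\delta+j_i}$ for all $i$. For a given $j$, the cube containing $\cC$ splits into at most $\prod_i\lceil e^{\lambda-j_i}\rceil^k\le(2e^\lambda)^{kn}$ boxes whose sides in letter $i$ are at most $e^{\delta+j_i}$. By \eqref{eq:size}, at least half of the codewords share their box with another. Summing over $j$,
\begin{equation}\label{eq:count}
\sum_{x\ne x'}\mu(x'-x)\ge\tfrac12|\mathcal J||\cC|.
\end{equation}
A pair may be counted many times in \eqref{eq:count}, but then its weight in \eqref{eq:pairs} is large. To see this, let $j_i(u)$ be the least integer $j\ge-\lambda$ with $|u_i|\le e^{\delta+j}$, and put $t=-\sum_ij_i(u)$. If $t<0$, then $\mu(u)=0$. Otherwise $\mu(u)\le\binom{t+n-1}{n-1}\le2^{t+n}$. Since $(p+k)/2>\log2$,
\[
\sqrt{q_1^n(u)}\ge(1+\lambda)^{-n/2}e^{-(p+k)(\delta n-t)/2}\ge2^{-n}(1+\lambda)^{-n/2}e^{-(p+k)\delta n/2}\mu(u).
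\]
Combining this with \eqref{eq:J}, \eqref{eq:pairs} and \eqref{eq:count} yields
\[
\epsilon\gtrsim(1+\nu)^{n/2}(1+\lambda)^{n/2}e^{-(p+k)\delta n/2}\gtrsim e^{-n\Phi}.
\]
This proves the upper bound.

\subsection{Proof of Theorem~\ref{th:main}: lower bound}

Since $E\ge0$, we may assume that $\Delta$, and hence $B$, exceeds a large constant. Choose $N=\lfloor c\sqrt B\rfloor$ so that every point of $\{0,\dots,N-1\}^k$ is the image under $H$ of an input of energy at most $B$. The receiver projects onto the range of $H$, rounds down, and reduces modulo $N$. This produces an additive channel on $\mathbb G=\mathbb Z_N^k$, with $\log|\mathbb G|=km+O(1)$. Let $\mathcal Q$ be the set of noise laws on $\mathbb G$ induced by $\cS$.

For $z\in\mathbb G$, let $|z|$ be the least norm of a representative. For $z$ in $\mathbb G$ or in $\R^k$, the \emph{level} $\ell(z)$ is the least integer $\ell\ge0$ with $|z|\le e^\ell$. In $\mathbb G$, levels are at most $m+K$, and at most $Ke^{k\ell}$ points have level $\ell$. For $Q\in\mathcal Q$, put $w_\ell=e^{p\ell}Q\{z:\ell(z)=\ell\}$. The $p$-th moments are bounded on $\cS$, so
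\begin{equation}\label{eq:w}
\sum_\ell w_\ell\le K .
\end{equation}
The next two lemmas use no other property of $\cS$.

We use a universal decoder based on the method of types \cite{ck}. For each type in $\mathbb G^n$, pick a law $Q\in\mathcal Q$ that maximizes the probability of that type to within a factor of $2$. These laws form a family $\mathcal F$ of size polynomial in $n$, and $F=2\sum_{Q\in\mathcal F}Q^n$ dominates $Q^n$ for every $Q\in\mathcal Q$. The decoder picks the codeword $x$ that maximizes $F(y-x)$, with ties counted as errors. The $F$-measure of the set of noise blocks that cause an error bounds the error probability for all of $\cS$ at once. It is therefore enough to bound its mean over an ensemble of codes.

\begin{lemma}[Random codes]\label{lem:rc}
Let $0<\rho\le1$, $\alpha=1/(1+\rho)$ and $\theta=k\rho-p$. Along all blocklengths one can achieve the exponent
\[
\frac pk\Delta-(1+\rho)\log\sup_{Q\in\mathcal Q}\sum_\ell\big(w_\ell\,e^{\theta(\ell-\Delta/k)}\big)^\alpha-K .
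\]
\end{lemma}
\begin{IEEEproof}
We follow Gallager \cite{gallager}. Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly. Given noise $z$, a competitor scores at least as well as the true codeword with probability at most $|\mathbb G|^{-n}\sum_{z'}(F(z')/F(z))^\alpha$. Using $\min\{1,t\}\le t^\rho$, the mean $F$-measure of the error set is at most
\[
\big(e^{nR}|\mathbb G|^{-n}\big)^\rho\Big(\sum_zF(z)^\alpha\Big)^{1+\rho}.
\]
Here $\sum_zF(z)^\alpha\le2\sum_{Q\in\mathcal F}(\sum_{z\in\mathbb G}Q(z)^\alpha)^n$. H\"older's inequality on each level gives $\sum_zQ(z)^\alpha\le K\sum_\ell(w_\ell e^{\theta\ell})^\alpha$. Finally, $\rho\Delta=(p+\theta)\Delta/k$.
\end{IEEEproof}

\begin{lemma}[Number field codes]\label{lem:lat}
Let $k\le p$, $|\theta|\le\frac12$ and $\theta\ge(k-p)/2$. Put $\Omega=1+\sup_{Q\in\mathcal Q}\sum_\ell\sqrt{w_\ell}\,e^{(k-p)\ell/2}$. Then
\[
E\ge\frac{p+k}{2k}\Delta-\log\Omega-\log\sup_{Q\in\mathcal Q}\sum_\ell\sqrt{w_\ell}\,e^{\theta(\ell-\Delta/k)}-K .
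\]
\end{lemma}
\begin{IEEEproof}
\emph{The lattice.} Take $\Lambda$ from (N), and put $\delta=\Delta/k-K_1$ and $\Gamma=e^\delta\Lambda^k$. The letter $v_i\in\R^k$ of $v\in\Gamma$ collects the $i$-th coordinates of the $k$ copies. Every nonzero $v\in\Gamma$ satisfies $\prod_i|v_i|\ge e^{\delta n}$, and so its levels $\ell_i=\ell(v_i)$ satisfy $\sum_i\ell_i\ge\delta n$. For any such sequence of levels,
\begin{equation}\label{eq:latcount}
\#\{v\in\Gamma:\ell(v_i)=\ell_i\ \forall i\}\le4^{kn}e^{k\sum_i(\ell_i-\delta)}.
\end{equation}
Indeed, put $t=e^{\sum_i(\ell_i-\delta)/n}\ge1$ and cut each side of the box $\{|v_i|\le e^{\ell_i}\ \forall i\}$ into $\lceil3t\rceil\le4t$ equal parts. Two points in the same piece have a difference $v$ with $\prod_i|v_i|<e^{\delta n}$, so each piece holds at most one lattice point.

\emph{The code.} For large $K_1$, averaging over translations gives a translate of $\Gamma$ with at least $e^{nR}$ points in $[0,N/(10k)]^{kn}$. These points are the messages. A fixed lattice would be vulnerable to noise concentrated on its own difference vectors, so we distort it. Let $U_1,\dots,U_n$ be independent, each the product of a uniform scalar in $[1,2]$ and an independent uniform orthogonal $k\times k$ matrix. Message $x$ is sent as $(\lfloor U_ix_i\rfloor\bmod N)_{i\le n}$.

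Consider two messages with difference $v$, let $u\in\mathbb G^n$ be the difference of their codewords, and put $\ell=\ell(v_i)$. Before reduction, $u_i$ is within $1$ of $U_iv_i$, and $|U_iv_i|+1<N/2$. Hence $|\ell(u_i)-\ell|\le K_2$ for an integer constant $K_2$. The density of $U_iv_i$ is at most $K\|v_i\|^{-k}$, so $u_i$ takes each value with probability at most $Ke^{-k\ell}$.

\emph{Pairwise errors.} The $F$-measure of the set on which the competitor scores at least as well is at most
\[
\sum_z\sqrt{F(z)F(z-u)}\le2\sum_{Q,Q'\in\mathcal F}\prod_i\beta(u_i),\qquad\beta(u_i)=\sum_{z\in\mathbb G}\sqrt{Q(z)Q'(z-u_i)}.
\]
Fix $Q$ and $Q'$, and let $\bar w_j$ be the sum of their weights at level $j$. Then
\[
\E\beta(u_i)\le Ke^{-k\ell}\sum_{z,z':\ |\ell(z-z')-\ell|\le K_2}\sqrt{Q(z)Q'(z')}.
\]
In each term, $j=\max\{\ell(z),\ell(z')\}$ is at least $\ell-K_2-1$. By Cauchy--Schwarz, the sum of $\sqrt Q$ or of $\sqrt{Q'}$ over level $j$ is at most $K\sqrt{\bar w_j}\,e^{(k-p)j/2}$. The terms with $j\le\ell+K_2+1$ therefore sum to at most
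\[
K\Omega\,e^{(k-p)\ell/2}\sum_{|j-\ell|\le K_2+1}\sqrt{\bar w_j}.
\]
In the other terms both levels exceed $\ell$, and each point occurs with at most $Ke^{k\ell}$ partners. By the inequality of arithmetic and geometric means, these terms sum to at most $Ke^{k\ell}\sum_{j>\ell}\bar w_je^{-pj}$. Since $1\le k\le p$ and $\bar w_j\le K$, we obtain
\begin{equation}\label{eq:beta}
\E\beta(u_i)\le K\Omega\,e^{-(p+k)\ell/2}a_\ell,\qquad a_\ell=\sum_j\sqrt{\bar w_j}\,e^{-|j-\ell|}.
\end{equation}

\emph{The union bound.} The letters $u_i$ are independent. By \eqref{eq:latcount} and \eqref{eq:beta}, the sum of $\E\prod_i\beta(u_i)$ over all competitors is at most
\[
(K\Omega)^ne^{-k\delta n}\sum_{\sum_i\ell_i\ge\delta n}\ \prod_ia_{\ell_i}e^{(k-p)\ell_i/2}
\le\Big(K\Omega\,e^{-(p+k)\delta/2}\sum_\ell a_\ell\,e^{\theta(\ell-\delta)}\Big)^n .
\]
To get the right side, we multiplied each term by $e^{(\theta+(p-k)/2)\sum_i(\ell_i-\delta)}\ge1$ and dropped the constraint. As $|\theta|\le\frac12$, the last sum is at most $K\sum_j\sqrt{\bar w_j}\,e^{\theta(j-\Delta/k)}$. There are only polynomially many pairs $(Q,Q')$, so some choice of $U_1,\dots,U_n$ attains the stated exponent.
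\end{IEEEproof}

We now choose $\theta$, always positive if $R\le\Delta$ and negative otherwise. If $\eta$ has this sign and $c/L\le|\eta|\le K/L$, then
\begin{equation}\label{eq:geom}
\sum_{0\le\ell\le m+K}e^{\eta(\ell-\Delta/k)}\le KL,
\end{equation}
because $-\Delta/k\le\ell-\Delta/k\le R/k+K$ makes the largest term of this geometric sum bounded.

If $k>p$, take $|\theta|=\min\{k-p,p/2\}/L$. If $k=p$ and $R>\Delta$, take $\theta=-p/(2L)$. In both cases $\rho=(p+\theta)/k$ lies in $[p/(2k),1]$. Lemma~\ref{lem:rc}, H\"older's inequality, \eqref{eq:w}, and \eqref{eq:geom} with $\eta=\theta/\rho$ give
\[
E\ge\frac pk\Delta-\rho\log L-K\ge\frac pk(\Delta-\log L)-K=\Phi-K.
\]

If $k<p$, take $|\theta|=\min\{1,p-k\}/(2L)$, and note that $\Omega\le K$. If $k=p$ and $R\le\Delta$, take $\theta=1/(2L)$, and note that $\Omega\le K\sqrt{1+m}\le K\sqrt{1+\Delta}$. By Cauchy--Schwarz, \eqref{eq:w}, and \eqref{eq:geom} with $\eta=2\theta$, the last sum in Lemma~\ref{lem:lat} is at most $K\sqrt L$. Again $E\ge\Phi-K$.

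It remains to locate the capacity. With $\rho=\min\{1,p/(2k)\}$, Lemma~\ref{lem:rc} gives the exponent $\rho\Delta-K$, so $C\ge km-K$. Conversely, $\cS$ contains $P_\circ*\cN(0,cI)$, so $C$ is at most the capacity for the noise $\cN(0,cI)$, which is at most $km+K$. This completes the proof.

\section{Conclusion}

The reduction of a Wasserstein ball to its worst Gaussian is exact for capacity and fails for reliability. Over a ball of finite order and fixed positive radius, the error exponent grows only linearly with the back-off from capacity, and Theorem~\ref{th:main} gives it up to a constant at all rates. The exact reliability function at finite power remains open. We also do not know whether \eqref{eq:scalar} can be attained at every large blocklength, or with efficient decoding.

\appendices
\section{Proof of Proposition~\ref{pr:ex}}\label{app:ex}

Let $\lambda=\lfloor\min\{R,\Delta\}/10\rfloor$, which we may assume to be large. Take $P$ from Lemma~\ref{lem:cont} with $q=q_{0,0}+q_{\Delta,2\lambda}$. Integrating $\sqrt{q_{0,0}(z)q_{\Delta,2\lambda}(z+u)}$ over $|z|\le1$ shows that
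\begin{equation}\label{eq:bh}
\beta_P(u)\ge c(1+\lambda)^{-1/2}e^{-3s/2}\quad\text{if }|u|\le e^s\text{ and }|s-\Delta|\le2\lambda .
\end{equation}

Fix $P_X$ and a number $\delta$ with $|\delta-\Delta|\le\lambda$. Let $J$ be uniform on $\{-\lambda,\dots,\lambda\}$ and independent of $X$, and put $V=\lfloor Xe^{-\delta-J}\rfloor$. Let $X'$ be a conditionally independent copy of $X$ given $(J,V)$. Then $X'\sim P_X$, and $X'$ is also independent of $J$. The chain rule gives
\[
I(X;X')=\mathsf H(V|J)-\mathsf H(J)+\mathsf H(J|X,X').
\]
Since $\E X^2\le B$ and $\delta+J\le m$, we have $\mathsf H(V|J)\le m-\delta+K$.

Let $J'$ be the least integer $j\ge-\lambda$ with $|X-X'|\le e^{\delta+j}$. Then $J'\le J$. With $t=\E[J-J']$, comparison with the geometric law gives $\mathsf H(J|X,X')\le\mathsf H(J-J')\le1+\log(1+t)$. Using also $\mathsf H(J|X,X')\le\mathsf H(J)$ and \eqref{eq:bh}, we get
\begin{align*}
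I(X;X')-R&\le\Delta-\delta-\big(\log(1+\lambda)-\log(1+t)\big)^++K,\\
-\E\log\beta_P(X-X')&\le\tfrac32(\delta-t)+\tfrac12\log(1+\lambda)+K.
\end{align*}

If $\rho\le2$, take $\delta=\Delta-\log(1+\lambda)$. The objective in $E_{\rm ex}$ is then at most $\frac32\Delta-\log(1+\lambda)-\frac32t+2\log(1+t)+K$. If $\rho>2$, take $\delta=\Delta+\lambda$. Then $I(X;X')-R\le K-\lambda\le0$, and the objective is at most $\frac32\Delta-\frac12\lambda+\frac12\log(1+\lambda)+K$. Both bounds are at most $\frac32\Delta-\log L+K$.

\section{Proof of Theorem~\ref{th:small}}\label{app:small}

Here $k=d$. We use the constructions of Section~\ref{sec:proof} with the auxiliary value $p=2(1+\gamma)$, so that $r^2/B=e^{-pm}$. The claimed slope is $\min\{p,(p+d)/2\}/d$. Constants may depend on $\gamma$, $H$ and $\Sigma_\circ$ only.

\subsubsection{Achievability}
Couple $Z\sim P\in\cS$ with $Z_\circ\sim P_\circ$ so that $\E\|Z-Z_\circ\|^2\le r^2$. For $t\ge1$, Markov's inequality gives $\Pr[\|Z\|>t]\le Kt^{-(p+1)}+4r^2t^{-2}$. Therefore
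\[
w_\ell\le K\big(e^{-\ell}+e^{-2\gamma(m-\ell)}\big),\qquad0\le\ell\le m+K.
\]
It follows that $\sum_\ell w_\ell^\alpha\le K$ for $\frac12\le\alpha\le1$, and in particular \eqref{eq:w} holds. Apply Lemma~\ref{lem:rc} if $p\le d$ and Lemma~\ref{lem:lat} if $p>d$, in both cases with $\theta=0$. This gives the lower bound on $E$. As before, Lemma~\ref{lem:rc} gives $C\ge dm-K$, and $P_\circ\in\cS$ gives $C\le dm+K$.

\subsubsection{Converse}
By monotonicity we may assume $R\le dm$. The law $(1-\eta)P_\circ+\eta\,\cN(0,BI)$ with $\eta=cr^2/B$ lies in $\cS$. Its density is at least $cq$, where $q(z)=\mathbf 1\{|z|\le2\}+q_*(z)$. Hence \eqref{eq:two} holds for this $q$.

Put $n_1=\lfloor n(R-K_1)^+/(dm)\rfloor$ and $n_2=n-n_1$. By (V) with $s=0$, for large $K_1$ two distinct $x,x'\in\cC_0$ satisfy $|x_i-x_i'|\le1$ for all $i\le n_1$. On these letters restrict \eqref{eq:two} to $|y_i-x_i|\le1$. On the other $n_2$ letters there are two options. Requiring $|y_i-x_i|\le e^m$ gives $\epsilon\gtrsim e^{-pmn_2}$. Requiring $|y_i-x_i|\le1$ on $\lceil n_2/2\rceil$ of them, and $|y_i-x_i'|\le1$ on the rest, gives $\epsilon\gtrsim e^{-(p+d)mn_2/2}$. Since $mn_2\le n(\Delta+K_1)/d+m$, the upper bound follows.

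\section{Proof of Theorem~\ref{th:strict}}\label{app:strict}

Rescale so that $\sigma_\circ+r=1$. In the notation of \eqref{eq:sp}, put $a=g\cos\vartheta/\sqrt B>0$ and $v=g^2\sin^2\vartheta$. The equation for $g$ gives
\[
v=1+a(1-a)B,\qquad R=\tfrac12\log\Big(1+\frac{a^2B}{v}\Big),\qquad E_{\rm sp}=\tfrac12\big[(1-a)^2B+v-1-\log v\big].
\]
If $a\ge1$, then $v\le1$ and $R\ge C$. Hence $a<1$ and $v>1$.

\emph{The noise.} Choose $b$ with $e^{-v/2}<b<e^{-1/2}$, and put $\psi(t)=bt-\sin t$. Let $P$ be the law of $G+\eta\psi(G)$, where $G\sim\cN(0,1)$ and $\eta>0$ is small. Coupling with $\sigma_\circ G$ gives
\[
\W_2^2(P,P_\circ)\le\E(rG+\eta\psi(G))^2=r^2+2r\eta(b-e^{-1/2})+O(\eta^2)<r^2,
\]
so $P\in\cS$. Let $f$ and $\varphi$ be the densities of $P$ and $G$. Since $\psi(0)=0$ and $\psi',\psi''$ are bounded, the change of variables formula gives, uniformly in $t$,
\[
\log\frac{f(t)}{\varphi(t)}=\eta\big(t\psi(t)-\psi'(t)\big)+O\big(\eta^2(1+t^2)\big).
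\]
For $\xi\sim\cN(\mu,v)$, Gaussian integration by parts yields
\begin{align*}
\E[\xi\psi(\xi)-\psi'(\xi)]&=\mu\big(b\mu-e^{-v/2}\sin\mu\big)+(v-1)\big(b-e^{-v/2}\cos\mu\big)\\
&\ge(b-e^{-v/2})(\mu^2+v-1).
\end{align*}
As $v>1$, we can fix $\eta$ so small that $\E\log(f(\xi)/\varphi(\xi))\ge\zeta$ for all $\mu\in\R$, with some $\zeta>0$. In terms of relative entropy,
\begin{equation}\label{eq:gain}
D\big(\cN(\mu,v)\,\|\,P\big)\le\tfrac12(\mu^2+v-1-\log v)-\zeta\qquad\text{for all }\mu .
\end{equation}

\emph{Change of measure.} Fix $\kappa>0$. In any code, a fraction at least $\kappa/(1+\kappa)$ of the codewords have energy at most $(1+\kappa)nB$. Keep only these, which changes the size and the error probability by at most constant factors in the unfavorable direction. Let $\epsilon$ be their average error probability under $P$.

Consider the auxiliary channel $Y=a'X+\cN(0,v)$ with $a'=a/(1+\kappa)$. At power $(1+\kappa)B$ its capacity is below $R$. By the strong converse for the Gaussian channel \cite{shannon,wolfowitz}, the same code and decoder have error probability $1-o(1)$ on it. The data processing inequality for the error event, together with \eqref{eq:gain} at $\mu=(a'-1)x_i$, gives
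\[
(1-o(1))\log\frac1\epsilon-\log2\le\frac n2\big[(1-a')^2(1+\kappa)B+v-1-\log v\big]-n\zeta .
\]
Letting $n\to\infty$ and then $\kappa\to0$ bounds the reliability function for $P$ by $E_{\rm sp}-\zeta$.

Finally, every Gaussian in $\cS$ has variance at most $1$. A receiver that knows this Gaussian can remove its mean and add noise, so its reliability function is at least that of $\cN(0,1)$. For $R_{\rm cr}\le R<C$, the latter equals $E_{\rm sp}$.

\end{document}
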